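\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noadjust]{cite}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}

\begin{document}

\title{The Value of Seeds in Distribution-Agnostic Database De-Anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for de-anonymizing a database without knowing its distribution have been tied to particular parametric models, and some rely on seeds, which are row pairs matched in advance. We determine how many seeds can always be dispensed with, over all models in which the $m$ row pairs are i.i.d.\ given an unknown joint distribution. If a fixed positive fraction of the rows has no match, every scheme that uses $O(m/\log m)$ seeds and makes $o(m)$ false links can be replaced by a seedless scheme with the same database growth rate and the same asymptotic recall. The order $m/\log m$ cannot be improved. If every row has a match, the statement fails. We construct a binary source for which four seeds allow almost-perfect recovery on an interval of growth rates, while no seedless scheme matches a positive fraction of the rows at any positive rate. Our main tool is a two-way reduction between de-anonymization and the supervised learning of a linkage test. It also shows that the matching capacity is the last point at which the learning curve of the model meets the diagonal, provided that the curve crosses there. As applications, we find the capacity under noisy column repetitions for all finite-alphabet stationary ergodic sources, and for a long-memory model in which not knowing the distribution strictly reduces it. The general schemes use exhaustive search.
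\end{abstract}

\section{Introduction}
Removing names from user-level data offers little protection when a correlated database with names is available. Successful attacks on real data~\cite{sweeney,ns} have led to an information-theoretic study of \emph{database de-anonymization}, in which the attacker is usually given the joint distribution of matching rows~\cite{cullina,shirani,dai,noisy}.

Bakirtas and Erkip~\cite{source,journal} removed this assumption for databases with i.i.d.\ entries, memoryless noise and random column repetitions. They showed that with rows of length $n$, an attacker who holds $\omega(\log n)$ correctly matched row pairs, called \emph{seeds}, attains the capacity of an attacker who knows the distributions. For known distributions, they conjectured that seeds do not affect the capacity of this model~\cite{noisy}. More recently, Wang and Hu~\cite{wanghu} found sharp thresholds for Gaussian databases with an unknown covariance, and Chen \emph{et al.}~\cite{chen} studied how to learn a predictor under a hidden matching without estimating that matching.

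These matching results still give the attacker a parametric family, and their algorithms are built around it. They leave open whether their conclusions are facts about de-anonymization or about the family. In this paper, we allow an arbitrary family of row distributions and an arbitrary seeded attack. We ask when seeds can increase the capacity, and what determines the capacity without them.

The first answer depends on the overlap of the databases. Suppose that a fixed fraction of the rows has no match and that the attacker must keep false links negligible. Then, with $m$ rows, $O(m/\log m)$ seeds never increase the capacity, and any larger order can. When the databases overlap fully, four seeds can raise the capacity from zero. The second answer is that matching $m$ rows without seeds is as hard, up to a logarithmic factor, as learning from $m$ seeds a test that accepts an unrelated pair with probability about $1/m$. This gives upper and lower bounds on the capacity of every model, which agree under a crossing condition. To our knowledge, neither question has been answered before for general models.

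Several ingredients have precedents. Linkage tests go back to Fellegi and Sunter~\cite{fs}, and multiple links are used to estimate linkage errors in~\cite{blakely,dasylva}. Enumerating possible seeds is used in graph matching~\cite{mosselxu}, and our union bound over them is a sample compression argument~\cite{lw}. The converse uses the exponential mechanism~\cite{mt}. The counterexamples combine Shannon's random cipher~\cite{shannon} with a second moment calculation of the kind used for broken samples~\cite{baihsing,jwx}. They are tuned to the recovery threshold of a planted matching~\cite{dwxy}.

The paper is organized as follows. Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} states the results, presents the algorithm and gives the proofs. Section~\ref{sec:conc} concludes.

\noindent\emph{Notation:} We write $[m]=\{1,\dots,m\}$. The logarithm $\log$ has base 2 and $\ln$ has base $e$. For a joint distribution $P$ with marginals $P_X$ and $P_Y$, we write $P^\times=P_X\times P_Y$. We set $\sup\varnothing=0$ and $0/0=0$.

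\section{Problem Formulation}\label{sec:form}
The following definitions extend those of~\cite{source}.

\begin{defn}{\textbf{(Source and Model)}}
Let $\mathcal X$ and $\mathcal Y$ be finite sets of possible rows. A \emph{source} is a random joint distribution $P$ on $\mathcal X\times\mathcal Y$, drawn once and shared by all rows. A \emph{model} is a sequence $(\mathcal Q_n)$, where $\mathcal Q_n$ is any set of sources on some $\mathcal X_n\times\mathcal Y_n$.
\end{defn}

\begin{defn}{\textbf{(Anonymized and Labeled Databases)}}
Fix an \emph{overlap} $p\in(0,1]$. Given $P$, draw i.i.d.\ triples $(B_i,X_i,Y_i)$, $i\in[m]$, called \emph{slots}. Here $B_i\sim\mathrm{Bernoulli}(p)$, and $(X_i,Y_i)$ has distribution $P$ if $B_i=1$ and $P^\times$ if $B_i=0$. Let $\sigma$ be an independent uniform permutation of $[m]$. Row $i$ of the \emph{anonymized database} $\Da$ is $X_i$, and row $\sigma(i)$ of the \emph{labeled database} $\Db$ is $Y_i$. A \emph{link} joins a row of $\Da$ to a row of $\Db$. The links $(i,\sigma(i))$ with $B_i=1$ are \emph{true}, and all others are \emph{false}.
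\end{defn}

Thus a slot with $B_i=0$ holds two different users, each present in only one database.

\begin{defn}{\textbf{(Seeds and Schemes)}}
A batch of $\Lambda$ \emph{seeds} consists of $\Lambda$ further independent pairs drawn from $P$. A \emph{scheme} is a possibly randomized map from the databases and the seeds to a set of links, no two of which share a row. Its \emph{recall} is $\E[\#\text{true links}]/(pm)$, and its \emph{false link rate} is $\E[\#\text{false links}]/m$.
\end{defn}

\begin{defn}{\textbf{(Achievability)}}\label{def:ach}
Let $R>0$ and $\alpha\in(0,1]$. The pair $(R,\alpha)$ is \emph{achievable} with $\Lambda_n$ seeds if there are sizes $m_n$ with \emph{growth rate} $\lim\frac1n\log m_n=R$ and schemes with at most $\Lambda_n$ seeds whose recall is at least $\alpha-o(1)$ and whose false link rate is $o(1)$, uniformly over $\mathcal Q_n$. The \emph{capacity} $C_\alpha$ is the supremum of such $R$.
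\end{defn}

\begin{defn}{\textbf{(Learner and Learning Curve)}}
A \emph{learner} is a possibly randomized map from seeds to a \emph{test} $A\subseteq\mathcal X\times\mathcal Y$. Its \emph{power} is $\E[P(A)]$ and its \emph{level} is $\E[P^\times(A)]$. For $\rho>0$, the \emph{learning curve} $L_\alpha(\rho)$ is the supremum of the $\gamma\ge0$ for which learners with at most $2^{n\rho}$ seeds have power at least $\alpha-o(1)$ and level at most $2^{-n\gamma}$, uniformly over $\mathcal Q_n$.
\end{defn}

\begin{rem}{\textbf{(Assumptions)}}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Rows are i.i.d.\ given $P$. Nothing is assumed about their entries or about the obfuscation.
\item The attacker knows the model, but not the source or the realization of $P$. In particular, the marginals may be unknown.
\item The setting of~\cite{source} has $p=1$, and $P$ is the distribution of a row pair given the column repetition pattern. Its almost-perfect recovery criterion is the case $\alpha=1$.
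\end{enumerate}
\end{rem}

\section{De-Anonymization Algorithm, Achievability and Converse}\label{sec:main}
Our main result determines the number of seeds that can be removed in every model.

\begin{thm}{\textbf{(Main Result)}}\label{thm:main}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Let $p<1$. In every model, a pair $(R,\alpha)$ that is achievable with $O(m_n/\log m_n)$ seeds is achievable without seeds.
\item For every $p$, there is a model with rows in $\{0,1\}^n$ in which no pair is achievable without seeds, but $(\frac1{10},1)$ is achievable with $K_nm_n/\log m_n$ seeds for every $K_n\to\infty$.
\item Let $p=1$. There is a model with rows in $\{0,1\}^n$ in which no pair is achievable without seeds, but for each fixed $\Lambda\ge4$ the pair $(R,1)$ is achievable with $\Lambda$ seeds whenever
\begin{align}
\frac{2}{10\Lambda-15}<R<\frac1{10}.\label{eq:range}
\end{align}
This holds along every sequence $m_n$ of growth rate $R$.
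\end{enumerate}
\end{thm}

Definition~\ref{def:ach} asks for one sequence of sizes. In part (a), the seedless scheme works on a database that is larger by an arbitrarily slowly diverging factor. In part (b), the seeded scheme uses a particular sequence $m_n$. The impossibility claims cover all sequences. In part (c), any diverging seed size, such as the $\omega(\log n)$ of~\cite{source}, achieves every rate below $\frac1{10}$.

The next result locates the capacity. It also confines the effect of seeds to models whose learning curve touches the diagonal from below.

\begin{thm}{\textbf{(Capacity and the Learning Curve)}}\label{thm:curve}
For any model, let
\begin{align*}
R_-&=\sup\{\rho>0: L_\alpha(\rho)>\rho\},\\
R_+&=\sup\{\rho>0: L_\alpha(\rho+)\ge\rho\},
\end{align*}
where $L_\alpha(\rho+)$ is the right limit. For every overlap $p$ and every seed size $0\le\Lambda_n\le m_n$,
\[
R_-\le C_\alpha\le R_+ .
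\]
\end{thm}

If the curve passes from above the diagonal to below it at their last meeting point, then $R_-=R_+$. The capacity is then that point, whatever the overlap and for any seed size up to $m_n$. In the model of Theorem~\ref{thm:main}(c), the seedless capacity is $R_-=0$ and the capacity with four seeds is $R_+=\frac1{10}$. Hence neither bound can be improved in this generality.

Sections~\ref{sec:ach} and~\ref{sec:conv} give the two directions of the reduction. Their lemmas are stated for a fixed $P$. The constructions do not depend on $P$ and the bounds are affine in the performance measures, so they may be averaged over any source. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main}(a) and~\ref{thm:curve}, and Section~\ref{sec:forest} proves Theorem~\ref{thm:main}(b) and (c). Section~\ref{sec:sync} returns to synchronization errors.

We will use the following symmetry. Let $\mathcal J=\{i:B_i=0\}$, and let $F$ count the output links whose two rows both come from slots in $\mathcal J$. Given $P$, the observations, $\mathcal J$ and the restriction of $\sigma$ to $[m]\setminus\mathcal J$, the restriction of $\sigma$ to $\mathcal J$ is a uniform bijection onto the remaining rows. Therefore every scheme satisfies
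\begin{align}
\E\,\#\{i\in\mathcal J:(i,\sigma(i))\text{ is output}\}=\E\frac{F}{|\mathcal J|}\le1.\label{eq:sym}
\end{align}

\subsection{From Learners to Seedless Schemes}\label{sec:ach}
We need a slightly more general learner. A \emph{$(\Lambda,k,b)$-learner} receives $\Lambda$ seeds, an independent unmatched database pair with $k$ rows each, and an advice string of $b$ bits. A \emph{guess} for its input consists of $k$ rows of each database, listed in database order, $\Lambda$ further row pairs, and an advice string.

Algorithm~\ref{alg} tries every guess. It cannot check the level of the resulting test, since the marginals are unknown and the seeds may be wrong. Instead, it checks that the accepted pairs nearly form a matching, that is, a graph of maximum degree at most one.

\begin{algorithm}[t]
\caption{Seedless De-Anonymization}\label{alg}
\Input{$\Da,\Db$, a $(\Lambda,k,b)$-learner, $\delta$}
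\Output{a set of links $M$}
Draw the random coins of the learner once\;
$M\gets\varnothing$\;
\ForEach{guess}{
$A\gets$ the test learned from the guess\;
$G\gets$ the bipartite graph on the rows outside the guess that joins $x$ to $y$ if $(x,y)\in A$\;
$\Delta\gets0$\;
\While{$G$ contains a path with two edges}{
Delete the three vertices of the path\;
$\Delta\gets\Delta+1$\;}
\If{$\Delta\le\delta^3m$ and $G$ has more than $|M|$ edges}{$M\gets$ the edges of $G$\;}
}
\end{algorithm}

\begin{lem}{\textbf{(False Matchings)}}\label{lem:false}
Consider at most $m$ i.i.d.\ pairs $(X_i,Y_i)$ with any distribution, and a fixed test $A$. Let $G$ be the bipartite graph with an edge $(i,j)$ whenever $(X_i,Y_j)\in A$. For $f\ge16$, the probability that $G$ is a matching and has at least $f$ edges with $i\ne j$ is at most $7e^{-f^2/(256m)}$.
\end{lem}
\begin{proof}
Color each index red or blue with a fair coin. If $G$ has $f'\ge f$ edges with $i\ne j$, the number of edges from a red $i$ to a blue $j$ has mean $f'/4$ and is at most $f'$. It is therefore at least $s=\lceil f/8\rceil$ with probability at least $1/7$. So it suffices to show that $G$ is a matching with at least $s$ such edges with probability at most $e^{-f^2/(256m)}$.

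Condition on the colors and on the red $X_i$. For blue $j$, let $t(j)$ be the smallest red $i$ with $(X_i,Y_j)\in A$, if there is one. Condition also on the set of $j$ for which $t(j)$ exists. These $t(j)$ are i.i.d.\ on at most $m$ points. On the event in question, there are at least $s$ of them and the first $s$ are distinct. By Maclaurin's inequality, distinctness is most likely under the uniform distribution. Its probability is thus at most $e^{-s(s-1)/(2m)}\le e^{-s^2/(4m)}\le e^{-f^2/(256m)}$.
\end{proof}

\begin{lem}{\textbf{(Seedless Matching)}}\label{lem:ach}
Let $0<\delta\le10^{-6}$, $m\ge\delta^{-3}$ and
\[
k+\Lambda\ln m+b\le\delta^3m .
\]
For every $P$, Algorithm~\ref{alg} has false link rate at most $3\delta$. Suppose also that for some advice string the learner has power $\alpha$, and that for some $U\subseteq\mathcal X$ and $V\subseteq\mathcal Y$,
\[
\E P^\times(A\cap(U\times V))\le\beta,\quad P_X(U^c)+P_Y(V^c)\le\zeta .
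\]
Then the recall is at least
\[
\alpha-\frac1p\left(4\delta+\frac{2(m\beta+\zeta)}{\delta^3}\right).
\]
\end{lem}
The algorithm need not know $U$ and $V$. Except in Corollary~\ref{cor:erg}, we take $U=\mathcal X$, $V=\mathcal Y$ and $\zeta=0$.

\begin{proof}
Put $r=\delta^3m$. We first bound the false links. Condition on $\sigma$ and on the coins. Fix a guess, specified by row positions, and a set $\mathcal D$ of at most $5r$ slots that includes every slot with a row in the guess. The test is then a function of the slots in $\mathcal D$. Hence Lemma~\ref{lem:false}, with $f=\delta m$, applies to the other slots. The number of choices of a guess and a set $\mathcal D$ is at most
\[
\binom mk^2m^{2\Lambda}2^b\Big(\frac{em}{5r}\Big)^{5r}\le\Big(\frac e{\delta^3}\Big)^{9r}\le e^{\delta^2m/512},
\]
since $9\delta\ln(e/\delta^3)\le1/512$. Thus, except with probability $7e^{-\delta^2m/512}$, the event of Lemma~\ref{lem:false} occurs for none of them.

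Now take the guess that produced $M$. Let $\mathcal D$ consist of the slots with a row that is in the guess or was deleted, so that $|\mathcal D|\le2(k+\Lambda)+3r\le5r$. The graph on the other slots is an induced subgraph of the final $G$, and hence a matching. At most $10r$ edges of $M$ touch $\mathcal D$. If $F'$ counts the links of $M$ that join different slots, it follows that
\begin{align}
\Pr(F'>\delta m+10r)\le7e^{-\delta^2m/512}\le\delta.\label{eq:sound}
\end{align}
With~\eqref{eq:sym}, the expected number of false links is at most $2\delta m+10r+1\le3\delta m$.

For the recall, condition only on $B_{k+1},\dots,B_m$, and let $h$ be their sum. If $h\ge\Lambda$, consider the guess formed by the first $k$ slots, the next $\Lambda$ slots with $B_i=1$, and the good advice. This input has the distribution that the learner expects, and it is independent of the remaining slots. The number $\Theta$ of true edges of $G$ before the deletions therefore has mean $\alpha(h-\Lambda)$.

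True edges form a matching, so each deleted path contains a false edge. These false edges are vertex-disjoint. Each lies in $U\times V$ or has an endpoint outside $U$ or $V$, which gives $\E\Delta\le m^2\beta+m\zeta$. Moreover,
\[
|M|\ge\Theta-3\Delta-(m/r)\Delta\ge\Theta-2\Delta/\delta^3,
\]
because the middle expression is negative when $\Delta>r$. If $h<\Lambda$, then $|M|\ge\alpha(h-\Lambda)$ trivially. Averaging over $h$ gives
\[
\E|M|\ge\alpha pm-r-2m(m\beta+\zeta)/\delta^3 .
\]
Subtracting the false links completes the proof.
\end{proof}

\subsection{From Schemes to Learners}\label{sec:conv}
A scheme may decide all of its links jointly, so it need not contain a test for single pairs. We extract one in two ways. The first needs partial overlap and uses no additional seeds.

\begin{lem}{\textbf{(Extraction Under Partial Overlap)}}\label{lem:partial}
Let $q=1-p>0$. From any scheme for $k$ rows and $\Lambda$ seeds one can construct a $(\Lambda,k-1,0)$-learner with the following property. If the scheme has recall $\alpha$ and false link rate $\epsilon$ under $P$, the learner has power $\alpha$ and level at most
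\[
\frac1{qk}\left(\frac{2\epsilon}q+e^{-qk/8}\right).
\]
\end{lem}
\begin{proof}
The learner draws two independent uniform positions in $[k]$ and the coins of the scheme. It puts $(x,y)$ in $A$ if the scheme links $x$ to $y$ after they are inserted into the two unmatched databases at these positions.

If $(x,y)\sim P$, the scheme sees a database pair with $k$ rows, conditioned on $B_i=1$ for a uniformly chosen slot $i$ that holds $(x,y)$. So the power is $\alpha$. If $(x,y)\sim P^\times$, the same holds with $B_i=0$. By~\eqref{eq:sym}, the level is then $\E[F/|\mathcal J|]/(qk)$. The bound follows from $\E F\le\epsilon k$, $F\le|\mathcal J|$ and $\Pr(|\mathcal J|<qk/2)\le e^{-qk/8}$.
\end{proof}

For $p=1$ this fails, since a scheme may link any two rows that are left over. The second construction makes $y$ compete with additional rows. It places no condition on the false links of the scheme.

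\begin{lem}{\textbf{(Extraction Under Any Overlap)}}\label{lem:conv}
Let $0<\delta<1$. From any scheme for $m$ rows and $\Lambda$ seeds one can construct a learner with $\Lambda+3m$ seeds and the following property. If the scheme has recall $\alpha$ under $P$, the learner has power at least $\alpha-3\delta/p$ and level at most $e/(\delta^3m)$.
\end{lem}
\begin{proof}
Let $h=\lfloor\delta^2m\rfloor$. Reserve $\Lambda$ seeds for the scheme. With two seeds per slot, simulate $(B_i,X_i,Y_i)$ for $i<m$. From $h$ further seeds, take $Y_{m+1},\dots,Y_{m+h}\sim P_Y$. To decide on a pair $(x,y)$, set $(X_m,Y_m)=(x,y)$.

For each $m$-element set $\mathcal T\subseteq[m+h]$, run the scheme on $(X_i)_{i\in[m]}$ and $(Y_j)_{j\in\mathcal T}$. Each run presents both lists in independent uniform orders and uses fresh coins. All this randomness is drawn once, before $(x,y)$ is specified. Let $M_{\mathcal T}$ be the resulting set of index pairs, and define
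\begin{align*}
g(\mathcal T)&=\#\{i<m:B_i=1,\ (i,i)\in M_{\mathcal T}\},\\
s(x,y)&=\frac{\sum_{\mathcal T}e^{g(\mathcal T)}\mathbf 1[(m,m)\in M_{\mathcal T}]}{\sum_{\mathcal T}e^{g(\mathcal T)}} .
\end{align*}
The learner outputs $A=\{(x,y):s(x,y)\ge\delta/e\}$.

If $(x,y)\sim P^\times$, the experiment is symmetric in $Y_m,\dots,Y_{m+h}$, and so is $g$. Each $M_{\mathcal T}$ links $X_m$ to at most one of these rows. Hence $\E s\le1/(h+1)\le1/(\delta^2m)$, and Markov's inequality gives the level.

For the power, draw slot $m$ in the same way as the others. Define $g^+$ like $g$ but with $i\le m$, and define $s^+$ like $s$ but with $g^+$. The distribution proportional to $e^{g^+}$ has entropy at most
\[
\ln\binom{m+h}h\le\delta^2m\ln(2e/\delta^2)\le2\delta m
\]
nats. Under it, the mean of $g^+$ equals $\ln\sum_{\mathcal T}e^{g^+(\mathcal T)}$ minus the entropy, so it is at least $g^+([m])-2\delta m$. We have $\E g^+([m])=\alpha pm$, and the $m$ slots are now symmetric. Therefore $\E[B_ms^+]\ge\alpha p-2\delta$. Since $s^+\le1$,
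\[
\Pr(s^+\ge\delta\mid B_m=1)\ge\alpha-2\delta/p-\delta .
\]
Finally, $g\le g^+\le g+1$ gives $s\ge s^+/e$.
\end{proof}

\subsection{Seed Removal and the Capacity Bounds}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $(R,\alpha)$ is achieved at sizes $k_n$ with $\Lambda_n=O(k_n/\log k_n)$ seeds. Lemma~\ref{lem:partial} gives $(\Lambda_n,k_n-1,0)$-learners with power at least $\alpha-o(1)$ and level at most $\beta_n=o(1/k_n)$, uniformly over $\mathcal Q_n$. Take any integers $K_n\to\infty$ with $K_n\le n$ and $K_nk_n\beta_n\to0$, and put $m_n=K_nk_n$. This sequence has growth rate $R$, and
\[
k_n+\Lambda_n\ln m_n=O(k_n)=o(m_n),\qquad m_n\beta_n\to0 .
\]
Apply Lemma~\ref{lem:ach} with $\delta\to0$ sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
If $\rho<R<L_\alpha(\rho)$, then Lemma~\ref{lem:ach} with $k=b=0$ and $\delta=1/n$ achieves $(R,\alpha)$ without seeds. Hence $C_\alpha\ge R_-$.

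Conversely, suppose that $(R,\alpha)$ is achievable with at most $m_n$ seeds. Lemma~\ref{lem:conv} with $\delta=1/n$ gives learners with at most $4m_n$ seeds, power at least $\alpha-o(1)$ and level at most $en^3/m_n$. So $L_\alpha(\rho)\ge R$ for all $\rho>R$, and $R\le R_+$.
\end{proof}

\subsection{Sources That Require Seeds}\label{sec:forest}
Both counterexamples come from one construction. Put
\[
N=2^n,\quad T=\lfloor2^{n/10}\rfloor,\quad J=n^3T^2,\quad a=1+T\ln2,
\]
and fix numbers $1=a_0\le a_1\le\dots\le a_T=a$ with
\begin{align}
a_t\le1+t\ln2.\label{eq:crit}
\end{align}
Take $J$ complete binary trees of depth $T$. Each node $v$ carries a set $A_v\subseteq\{0,1\}^n\times\{0,1\}^n$. The roots carry all pairs. A node at depth $t$ keeps each pair of its parent independently with probability $a_{t-1}/a_t$, so it contains a given pair with probability $1/a_t$.

For each $n$, this forest is drawn once, fixed, and known to the attacker. The model has a single source: a leaf $\theta$ is drawn uniformly, and $P$ is uniform on $A_\theta$.

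Call the forest \emph{regular} if, for every leaf $\theta$, each $x$ and each $y$ occurs in $(1\pm T^{-2})N/a$ pairs of $A_\theta$. By the Chernoff bound, this fails with probability at most $4NJ2^Te^{-N/(3aT^4)}$. Since $N\ge T^{10}$, almost surely the forests are regular for all large $n$. For the other $n$, the source may be chosen arbitrarily.

In a regular forest, the marginals of $P$ are uniform up to a factor $1+O(T^{-2})$, and
\begin{align}
P\le2aP^\times\text{ pointwise},\qquad P^\times(A_\theta)\le2/a.\label{eq:lr}
\end{align}
Call a list $z$ of $k$ pairs \emph{proper} if its first entries are distinct and its second entries are distinct. Let
\[
Z(z)=\frac{a^k}{J2^T}\,\#\{\theta:z\subseteq A_\theta\},
\]
which has mean $1$ over the random forest. In a regular forest, uniformly for $k\le nT$, a list of $k$ true pairs is proper with probability $1-o(1)$, and
\begin{align}
\Pr(\text{the list equals }z)\le(1+o(1))Z(z)N^{-2k}.\label{eq:lik}
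\end{align}

\begin{lem}{\textbf{(Seedless Impossibility)}}\label{lem:forest}
Almost surely, the forests define a model in which no pair $(R,\alpha)$ is achievable without seeds, for any $p$. This holds even if false links are unrestricted.
\end{lem}
\begin{proof}
If $m>nT$, Lemma~\ref{lem:conv} and~\eqref{eq:lr} bound the recall by $3\delta/p+2ae/(\delta^3m)$ for every $\delta$. With $\delta=n^{-1/4}$, this is $o(1)$.

Let $m\le nT$. Tell the attacker which rows have a match, and call them $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ in database order. We may assume that $\ell\ge1$ and, at a cost of $o(m)$ true links, that each list is free of repetitions. For a permutation $\pi$ of $[\ell]$, put $z^\pi=(x_i,y_{\pi(i)})_{i\le\ell}$, and define
\begin{align*}
W_{ij}&=\frac1{\ell!}\sum_{\pi:\pi(i)=j}Z(z^\pi),\\
V_\ell&=\operatorname{avg}\ \frac1\ell\sum_{i,j}\Big(W_{ij}-\frac1\ell\Big)^2 .
\end{align*}
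Here $\operatorname{avg}$ is the uniform average over the two lists of distinct rows. Condition on the revealed positions. By~\eqref{eq:lik} and the near-uniform marginals, the probability of observing given databases with $x_i$ truly matched to $y_j$ is at most $2W_{ij}N^{-2m}$. So the expected number of true links is at most
\begin{align}
2\operatorname{avg}\sum_i\max_jW_{ij}\le2+2\ell\sqrt{V_\ell}.\label{eq:blind}
\end{align}

We now bound the mean of $V_\ell$ over the forest. The variable $W_{ij}$ has mean $1/\ell$ and is an average of $J$ i.i.d.\ nonnegative terms, one for each tree. Writing $W'_{ij}$ for one such term,
\[
\sum_j\operatorname{Var}W_{ij}\le\frac1J\,\E\Big(\sum_jW'_{ij}\Big)^2 .
\]
Let $\theta$ and $\theta'$ be leaves whose last common ancestor has depth $t$. A given pair lies in both of their sets with probability $a_t/a^2$. If $\pi$ and $\pi'$ agree in $d$ places, independence across pairs gives
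\[
a^{2\ell}\Pr(z^\pi\subseteq A_\theta,\ z^{\pi'}\subseteq A_{\theta'})=a_t^{\,d}.
\]
For independent uniform $\pi,\pi'$ we have $\E\binom dj=1/j!$ for $j\le\ell$. Hence, by~\eqref{eq:crit},
\[
\E a_t^{\,d}=\sum_{j=0}^\ell\frac{(a_t-1)^j}{j!}\le e^{a_t-1}\le2^t .
\]
Two independent uniform leaves of a tree have their last common ancestor at depth $t$ with probability at most $2^{-t}$. Thus $\E(\sum_jW'_{ij})^2\le T+1$, and $\E V_\ell\le(T+1)/J$.

It follows that $\E\sum_{\ell\le nT}V_\ell=O(n^{-2})$, which is summable in $n$. Almost surely $\max_{\ell\le nT}V_\ell\to0$, and~\eqref{eq:blind} is $o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $a_t=1$ for $t<T$, so that the leaves carry independent sets. Lemma~\ref{lem:forest} gives the seedless claim. By the Chernoff and union bounds, almost surely for all large $n$, any two distinct leaves share at most $2N^2/a^2$ pairs. A seed then lies in the set of a given wrong leaf with probability at most $3/a$. Hence $\Lambda=\lceil20T/n\rceil$ seeds identify $\theta$, except with probability $J2^T(3/a)^\Lambda\to0$.

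We may assume $K_n\le n$. The sizes $m_n=\lceil T/\sqrt{K_n}\rceil$ have growth rate $\frac1{10}$, and $\Lambda\le K_nm_n/\log m_n$ for large $n$. Join two rows if their pair lies in $A_\theta$, and output the isolated edges. Every true link is an edge. By~\eqref{eq:lr}, the expected number of false edges is at most $2m_n^2/a=o(m_n)$, and each touches at most two true edges.
\end{proof}

For part (c), we take equality in~\eqref{eq:crit}. Naming a node at depth $t$ then costs $a_t-1$ nats, and the node explains $\ln a_t$ nats per pair. The best balance for $m$ pairs occurs at $a_t\approx m$, and it equals the entropy $\ln m!$ of the permutation up to $O(\ln m)$. So the source is critical at all sizes at once, and a few seeds decide the outcome.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $a_t=1+t\ln2$. Lemma~\ref{lem:forest} gives the seedless claim. Fix $\Lambda\ge4$, let $m\le T/2$, and let $\tau$ be the first depth with $a_\tau\ge m$. Then $a_\tau<m+1$ and $2^\tau\le e^m$. Since $m!\le em^{m+1/2}e^{-m}$,
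\begin{align}
2^\tau m!\,a_\tau^{-m-\Lambda}\le e\,m^{1/2-\Lambda}.\label{eq:stir}
\end{align}

A \emph{candidate} is a node $v$ at depth $\tau$ together with a perfect matching $\pi$ of the databases, such that $A_v$ contains the $\Lambda$ seeds and all $m$ pairs of $\pi$. The scheme outputs the matching of any candidate. One exists, because the true matching qualifies with the ancestor of $\theta$. Put $\epsilon=n^{-1/2}$, and call a candidate \emph{bad} if it has at least $\epsilon m$ false links.

Let $k=m+\Lambda$. By~\eqref{eq:lik}, in a regular forest the probability of a bad candidate is at most $o(1)+2\xi_m$, where
\[
\xi_m=N^{-2k}\sum_{z\text{ proper}}Z(z)\mathbf 1[z\text{ has a bad candidate}].
\]
The mean of $\xi_m$ over all forests is at most the probability of a bad candidate in the following experiment. Fix a proper list $z$ and a leaf $\theta$, and draw the forest conditioned on $z\subseteq A_\theta$. Different pairs remain independent in this experiment.

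By~\eqref{eq:stir}, the trees that do not contain $\theta$ contribute at most $eJm^{1/2-\Lambda}$ candidates in expectation.

Next consider the nodes $v$ at depth $\tau$ whose last common ancestor with $\theta$ has depth $t\le\tau$. There are at most $2^{\tau-t}$ of them. If $\pi$ has $j$ true links, then $(v,\pi)$ is a candidate with probability
\[
(a_t/a_\tau)^{j+\Lambda}a_\tau^{-(m-j)}=a_t^{\,j+\Lambda}a_\tau^{-m-\Lambda}.
\]
There are at most $m!/j!$ such $\pi$, and $\sum_ja_t^j/j!\le e^{a_t}=e2^t$. By~\eqref{eq:stir}, the expected number of these candidates is at most
\begin{align}
e^2a_t^\Lambda m^{1/2-\Lambda}.\label{eq:cand}
\end{align}
The depths with $a_t\le n^3$ contribute $O(n^{3\Lambda+3})m^{1/2-\Lambda}$ in total.

For $a_t>n^3$ we truncate. Let $H_t$ count the false pairs of database rows in the set carried by the ancestor of $\theta$ at depth $t$. It is binomial with mean $\mu=m(m-1)/a_t$. Since $a_t\le2m$, the Chernoff bound gives
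\[
\Pr(H_t>\mu+\epsilon m/4)\le e^{-\epsilon^2a_t/64}\le e^{-n^2/64}.
\]
Now condition on a given $(v,\pi)$ that branches at depth $t$ being a bad candidate. At least $\epsilon m$ specified false pairs are then counted by $H_t$, and the others are unaffected. The conditional mean of $H_t$ is at least $\mu+\epsilon m/2$, and its remaining binomial part has mean at most $\mu$. So the conditional probability that $H_t\le\mu+\epsilon m/4$ is at most $e^{-\epsilon^2a_t/32}\le e^{-n^2/64}$. With~\eqref{eq:cand}, a bad candidate that branches at depth $t$ exists with probability at most $(1+e^2a_t^\Lambda)e^{-n^2/64}$.

Summing over $t$, we obtain
\[
\E\xi_m\le n^{O(1)}T^2m^{1/2-\Lambda}+e^{-\Omega(n^2)} .
\]
If $R'(\Lambda-\frac32)>\frac15$, the sum of this bound over $2^{nR'}\le m\le T/2$ is exponentially small in $n$. Hence, almost surely, the maximum of $\xi_m$ over this range tends to zero, simultaneously for all $\Lambda$ and all such rational $R'$. This covers every sequence $m_n$ whose growth rate satisfies~\eqref{eq:range}.
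\end{proof}

In this model,~\eqref{eq:lr} gives $L_\alpha\le\frac1{10}$. Together with Theorem~\ref{thm:curve}, this shows that $R_-=0$ and $R_+=\frac1{10}$, as stated earlier.

\subsection{Synchronization Errors With Memory}\label{sec:sync}
We now apply the reduction to column repetitions. As in~\cite{source}, the pattern $S^n$ is i.i.d.\ on $\{0,\dots,s_{\max}\}$, independent of the data and shared by all rows. The converses use the inequality
\begin{align}
P(A)\le P\big(\log(P/P^\times)>t\big)+2^tP^\times(A),\label{eq:np}
\end{align}
which holds for every $A$ and $t$.

Let $(X_j,Z_{j,1},\dots,Z_{j,s_{\max}})_{j\ge1}$ be any stationary ergodic process with entries in a finite alphabet $\mathfrak X$. An anonymized row is $X^n$. Its match is the concatenation of the strings $Y_j=(Z_{j,1},\dots,Z_{j,S_j})$, $j\le n$. As a joint function of an ergodic process and an independent i.i.d.\ one, $(X_j,Y_j)_{j\ge1}$ is stationary ergodic. In terms of entropy rates, let
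\[
\bar I=\bar H(X)+\bar H(Y)-\bar H(X,Y).
\]

\begin{cor}{\textbf{(Stationary Ergodic Sources)}}\label{cor:erg}
There is a seedless scheme that depends only on $\mathfrak X$ and $s_{\max}$, runs in time $2^{O(n)}m^{O(1)}$, and has the following property. For each such source, each $p$ and each sequence $m_n$ of growth rate $0<R<\bar I$, its recall tends to $1$ and its false link rate tends to $0$. For $R>\bar I$, the recall of every scheme tends to $0$, even if the distributions and $S^n$ are known.
\end{cor}
In the memoryless case, $\bar I=I(X;Y^S|S)$. The corollary therefore contains the main theorem of~\cite{source} and the conjecture of~\cite{noisy}.

\begin{proof}
We follow the idea of Ziv~\cite{ziv} of decoding by compression. For a finite-alphabet stationary ergodic process, both the normalized Lempel--Ziv code length and the normalized negative log-probability converge almost surely to the entropy rate~\cite[Sections~13.5 and~16.8]{cover}.

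Use a $(0,0,O(n))$-learner whose advice is a pattern and an integer $\ell=O(n)$. It splits $y$ according to the pattern, and accepts if the Lempel--Ziv code of $(x_j,y_j)_{j\le n}$ has at most $\ell$ bits. Take $0<\eta<(\bar I-R)/3$, the true pattern, and $\ell=\lfloor n(\bar H(X,Y)+\eta)\rfloor$. Let $U$ contain the $x$ with $\Pr(X^n=x)\le2^{-n(\bar H(X)-\eta)}$. Let $V$ contain the $y$ whose split form has probability at most $2^{-n(\bar H(Y)-\eta)}$ as a value of $Y^n$.

On average over $S^n$, the power tends to $1$ and $\zeta\to0$. The split form determines the pattern, and fewer than $2^{\ell+1}$ sequences have a code of at most $\ell$ bits. So on average $\beta\le2^{1-n(\bar I-3\eta)}=o(1/m)$.

The rate at which $\zeta$ vanishes is unknown, so we choose $\delta$ from the data. For integers $10^6\le j\le n$, let $M_j$ be the output of Algorithm~\ref{alg} with $\delta=1/j$. Return $M_{\hat\jmath}$, where $\hat\jmath$ maximizes $|M_j|-3m/j$. By~\eqref{eq:sym} and~\eqref{eq:sound}, every $M_j$ has at most $2m/j+\Xi$ false links, for a single random variable $\Xi$ with $\E\Xi=o(m)$. Hence
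\[
|M_{\hat\jmath}|-3m/\hat\jmath\le\sum_iB_i-m/\hat\jmath+\Xi .
\]
By Lemma~\ref{lem:ach}, the left side has mean at least $pm-7m/j-o(m)$ for every fixed $j\ge10^6$. Therefore $\E[1/\hat\jmath]\to0$ and $\E|M_{\hat\jmath}|\ge pm-o(m)$, which proves achievability.

For the converse, note that $\frac1n\log(P/P^\times)\to\bar I$ in probability for a true pair. Apply Lemma~\ref{lem:conv} with $\delta=1/n$ for each pattern, and then~\eqref{eq:np} with $t=n(R+\bar I)/2$.
\end{proof}

The absence of a loss does not extend to memory that grows with $n$. Let $X^n$ be uniform on $\{0,1\}^n$, fix $0<\kappa<1$, and put $d=\lceil\kappa n\rceil$. Each row passes through the filter
\[
W_j=X_j\oplus\phi_j(X_1,\dots,X_{j-d}),
\]
where $\phi_j$ is constant for $j\le d$. Column $j$ is then repeated $S_j$ times, and each replica is flipped independently with a fixed probability below $\frac12$. The model contains all choices of $\phi_1,\dots,\phi_n$, with known noise and repetition distributions. Suppose that $c=I(W;Y^S|S)$ lies in $(0,1)$. The filter is a bijection, so an attacker who knows it has capacity $c$.

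\begin{cor}{\textbf{(Unknown Long Memory)}}
For every $\alpha$, every $p$ and every seed size $0\le\Lambda_n\le m_n$, this model has capacity
\[
C_\alpha=\min\Big\{c,\ \frac{\kappa c}{1-c}\Big\}.
\]
\end{cor}
\begin{proof}
The stated value is the unique fixed point of $f(\rho)=c\min\{1,\rho+\kappa\}$. Let $\imath_v(x,y)$ be the log-likelihood ratio of the first $v$ columns of $W^n$ and their replicas. It is determined by $S^n$ and the $\phi_j$ of the retained columns $j\le v$. For a true pair, $\imath_v/v\to c$ in probability.

Let $R<f(R)$, and choose $0<\rho<R<\gamma<f(\rho)$. Put $u=\lfloor\rho n\rfloor$ and $v=\min\{n,u+d\}$. Use $\lceil n^22^{n\rho}\rceil$ seeds and the advice $S^n$. For $j\le v$, the value of $\phi_j$ depends only on the first $u$ bits. Except with probability $e^{-\Omega(n^2)}$, every such prefix occurs in at least $n^2/2$ seeds, and majority votes recover $\phi_j$ for all retained $j\le v$. The test $\{\imath_v\ge n\gamma\}$ has power $1-o(1)$ and, by Markov's inequality, level at most $2^{-n\gamma}+e^{-\Omega(n^2)}$. Lemma~\ref{lem:ach} with $\delta=1/n$ achieves $(R,1)$ without seeds.

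For the converse, by Theorem~\ref{thm:curve} it suffices to show that $L_\alpha\le f$. Consider a learner with at most $2^{n\rho}$ seeds and level at most $2^{-n\gamma}$, and draw all values of all $\phi_j$ as independent fair bits. Fix $\eta>0$, and put $u=\lceil(\rho+\eta)n\rceil$ and $v=\min\{n,u+d\}$. Condition on $S^n$, the seeds and $\phi_1,\dots,\phi_v$. Note that $P^\times$ does not depend on the filter.

If $v=n$, a new true pair has density $2^{\imath_v}$ with respect to $P^\times$. If $v<n$, the same holds on the event that its first $u$ bits differ from those of every seed, because its values of $\phi_j$ for $j>v$ are then fresh fair bits. This event fails with probability at most $2^{-\eta n}$. As in~\eqref{eq:np}, the power is at most $o(1)+2^{(c+\eta)v-n\gamma}$. Power at least $\alpha-o(1)$ thus requires $\gamma\le(c+\eta)\min\{1,\rho+\eta+\kappa\}$. Let $\eta\to0$.
\end{proof}

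\section{Conclusion}\label{sec:conc}
We have studied distribution-agnostic de-anonymization for arbitrary models with conditionally i.i.d.\ rows. Under partial overlap and a vanishing false link rate, $O(m/\log m)$ seeds never increase the capacity, and this order is tight. Under full overlap, four seeds can separate almost-perfect recovery from no recovery. In both cases, the capacity lies between two bounds set by a supervised learning curve, and these agree when the curve crosses the diagonal at their last meeting point. Not knowing the distribution costs nothing for a fixed stationary ergodic source, but it can reduce the capacity when the memory grows with the row length. The general reduction takes exponential time in the number of seeds that it removes. It remains open which models allow seeds to be removed efficiently.

\end{document}
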